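\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition*}{Definition}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\sss{\boldsymbol{s}}
\def\vv{\boldsymbol{v}}
\def\uu{\boldsymbol{u}}
\def\ee{\boldsymbol{e}}
\def\gg{\boldsymbol{g}}
\def\hh{\boldsymbol{h}}
\def\aaa{\boldsymbol{a}}
\def\HH{\boldsymbol{H}}
\def\UU{\boldsymbol{U}}
\def\pphi{\boldsymbol{\phi}}
\def\ii{\mathrm{i}}
\def\X{\mathbb{X}}
\def\C{\mathbb{C}}
\def\K{\mathbb{K}}
\def\G{\mathbf{G}_\sigma}

\begin{document}

\title{\bf On the Convergence of the Generalized Richardson Extrapolation Process and the $d^{(m)}$ Transformation with Pivoted Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $\{\xx_l\}$ be a sequence of scalars, or of vectors in a finite dimensional space, such that
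$$\xx_l\sim\sss+\sum_{j=1}^m\pphi_j(l)\sum_{i=0}^\infty\beta_{ji}l^{-i}\quad\text{as $l\to\infty$},$$
the $\pphi_j(l)$ being known. The generalized Richardson extrapolation process GREP$^{(m)}$ approximates $\sss$ by collocating a truncation of this expansion at indices chosen by the user. Its main instance is the Levin--Sidi $d^{(m)}$ transformation of infinite series. We analyze both for arbitrary $m$ and growing order, with the indices selected by Gaussian elimination with pivoting, and with no hypothesis on determinants or stability constants. For every convergent series whose terms satisfy a linear recurrence with polynomial coefficients, the $d^{(m)}$ transformation of suitable order computes the sum from $N$ terms with error $O(\exp(-cN^{1/\sigma}))$, where $c>0$ and $\sigma\ge1$ depend on the series. For every convergent series whose generating function has only finitely many singularities on the unit circle, all algebraic-logarithmic, the error is $O(e^{-cN})$. In both results, $m$ is the formal order of the series; any larger $m$ is allowed if the elimination is stopped at a suitable tolerance. We also show that the sampling matters. With the indices $1,2,3,\ldots,$ the diagonal of the original $d^{(2)}$ transformation diverges geometrically on the convergent series $\sum\cos(l\theta)/l$, for every $0<\theta\le1/8$.
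\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 65B05; 65B10; 40A25; 39A06.

\medskip\noindent{\bf Keywords and expressions:} acceleration of convergence; vector E-algorithm; GREP$^{(m)}$; $d^{(m)}$ transformation; holonomic sequences; Gevrey expansions.

\section{Introduction}

Let $\X$ be a complex inner product space of finite dimension, with $\langle\cdot\,,\cdot\rangle$ linear in its second argument and with the induced norm $\|\cdot\|$. Components of vectors refer to a fixed orthonormal basis. The scalar case $\X=\C$ is included.

We consider sequences $\{\xx_l\}_{l\ge1}$ in $\X$ with limit or antilimit $\sss$, for which
\begin{equation}\label{model}
\xx_l\sim\sss+\sum_{j=1}^m\pphi_j(l)\sum_{i=0}^\infty\beta_{ji}l^{-i}\quad\text{as $l\to\infty$}.
\end{equation}
The {\em shape sequences} $\pphi_j$ are given, and the scalars $\beta_{ji}$ are unknown. For positive integers $n$ and $\nu$, let $\gg_1,\ldots,\gg_{m\nu}$ be the sequences
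\begin{equation}\label{aux}
(n/l)^i\pphi_j(l),\quad 1\le j\le m,\quad 0\le i<\nu,
\end{equation}
in some order. Choose $k\le m\nu$, indices $R_1,\ldots,R_k$, and vectors $\yy_1,\ldots,\yy_k$, and put $\Lambda_r(\vv)=\langle\yy_r,\vv(R_r)-\vv(n)\rangle$ for any sequence $\vv$. An approximation to $\sss$ is then defined by
\begin{equation}\label{method}
\sss_{n,\nu}=\xx_n-\sum_{i=1}^k\widetilde\alpha_i\gg_i(n);\qquad
\sum_{i=1}^k\Lambda_r(\gg_i)\widetilde\alpha_i=\Lambda_r(\xx),\quad 1\le r\le k.
\end{equation}

With $R_r=n+r$ and $\yy_r=\yy$, this is the vector E-algorithm of Brezinski \cite{Br}, in the form studied by Sidi \cite{S17}. With $\X=\C$ and $k=m\nu$, it is equivalent to the system
\begin{equation}\label{grep}
x_R=s_{n,\nu}+\sum_{j=1}^m\phi_j(R)\sum_{i=0}^{\nu-1}\widetilde\beta_{ji}R^{-i},\quad R\in\{n,R_1,\ldots,R_{m\nu}\},
\end{equation}
which defines the process GREP$^{(m)}$ of Sidi \cite{S79}. If, in addition, $x_l=\sum_{i<l}a_i$ and $\phi_j(l)=l^{\rho_j}\Delta^jx_l=l^{\rho_j}\Delta^{j-1}a_l$, where $\Delta$ is the forward difference, we have the {\em $d^{(m)}$ transformation} of Levin and Sidi \cite{LS}. The integers $\rho_j\le j$ of the original definition depend on the series. One may always take $\rho_j=j$, and then only the terms $a_l$ are needed as input; see \cite[Chapter 6]{S03}.

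The definitions of GREP$^{(m)}$ and of the $d^{(m)}$ transformation leave the indices $R_r$ to the user. In this work, we select them, along with the $\yy_r$, by Gaussian elimination with complete pivoting on the window $n\le l\le2n$. Let us write
$$\|\vv\|_n=\max_{n\le l\le2n}\|\vv(l)\|,\qquad [\vv]_n=\max_{n\le l\le2n}\|\vv(l)-\vv(n)\|.$$

\medskip\noindent{\bf Pivoted sampling with tolerance $\tau\ge0$.} Start with $\hh_i=\gg_i$ for all $i$. For $r=1,\ldots,m\nu$, do the following:
\begin{enumerate}
\item Renumber the pairs $(\gg_i,\hh_i)$, $i\ge r$, so that $[\hh_r]_n=\max_{i\ge r}[\hh_i]_n$. If $[\hh_r]_n\le\tau$, set $k=r-1$ and stop.
\item Choose $R_r\in\{n+1,\ldots,2n\}$ and a unit vector $\yy_r$ such that $\Lambda_r(\hh_r)=[\hh_r]_n$.
\item For $i>r$, replace $\hh_i$ by $\hh_i-\big(\Lambda_r(\hh_i)/\Lambda_r(\hh_r)\big)\hh_r$.
\end{enumerate}
If no stop occurs, set $k=m\nu$.

\medskip
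At the end, $\hh_1,\ldots,\hh_k$ have the same span as $\gg_1,\ldots,\gg_k$, and $\Lambda_r(\hh_i)=0$ for $r<i$, $r\le k$. Hence the system in \eqref{method} is always nonsingular.

In Section \ref{s2}, we bound the stability constant and the error of this process for a large class of shape sequences. In Section \ref{s3}, we deduce the convergence of the $d^{(m)}$ transformation with pivoted sampling, for suitable $m$, $\nu$, and $\tau$, on all convergent holonomic series and on convergent series with algebraic-logarithmic singularities. In Section \ref{s4}, we show that the same transformation can diverge when the indices are consecutive. Section \ref{s5} discusses the sharpness and the limits of these results.

\section{A convergence theory}\label{s2}

The vector E-algorithm of fixed order has been analyzed by Wimp \cite{W}, Matos \cite{M}, and Sidi \cite{S17}. The theory of \cite{S17} requires the ratios $\langle\yy,\gg_i(l+1)\rangle/\langle\yy,\gg_i(l)\rangle$ to have distinct limits different from $1$. For the sequences in \eqref{aux}, these limits are repeated $\nu$ times. They equal $1$ for logarithmically convergent series, and they need not exist for Fourier series.

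The general error bounds for GREP$^{(m)}$ in \cite{S79} and \cite[Chapter 4]{S03} contain the weights with which the $x_R$ enter $s_{n,\nu}$, and they imply convergence only when these weights can be estimated. For $m=1$, the weights are known explicitly, and there is an extensive theory for both fixed and growing order; see \cite{S95,S02} and \cite[Chapters 8, 9]{S03}. For $m>1$, the closest result known to us is that of Sidi \cite{S10}, which gives the precise asymptotics for fixed order when $\phi_j(l)=\zeta_j^l(l+\alpha)^{\gamma_j}$, with known $\gamma_j$ and known distinct $\zeta_j\ne1$. In the $d^{(m)}$ transformation, each shape sequence is instead an unknown mixture of such terms, possibly with $\zeta_j=1$, logarithms, and divergent correction series. We know of no earlier convergence theorem in this generality.

We first describe the sequences that we admit. Fix an integer $q\ge1$ and a real number $\sigma\ge q$. A {\em phase} is a function $Q(l)=\sum_{j=1}^q\theta_jl^{j/q}$ with real $\theta_j$ and $-\pi<\theta_q\le\pi$. A {\em frame} consists of a finite set $\mathcal Q$ of phases, a finite set $\mathcal E\subset\C$ no two elements of which differ by an integer, and an integer $P\ge0$. Its {\em modes} are the functions
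$$e(l)=e^{\ii Q(l)}l^\gamma(\log l)^p,\quad Q\in\mathcal Q,\quad\gamma\in\mathcal E,\quad0\le p\le P.$$

\begin{definition*}
A scalar or vector sequence $\vv$ belongs to $\G$, with expansion $\widehat\vv=\sum_ee(l)\sum_{j\ge0}\vv_{e,j}l^{-j}$, if $e$ runs over the modes of some frame and there are constants $C\ge1$ and $\omega\ge0$ such that, for all $J\ge0$ and $l\ge1$,
\begin{equation}\label{gev}
\begin{gathered}
\|\vv_{e,J}\|\le C^{J+1}J!^\sigma,\\
\Big\|\vv(l)-\sum_ee(l)\sum_{j<J}\vv_{e,j}l^{-j}\Big\|\le C^{J+1}J!^\sigma l^{\omega-J}.
\end{gathered}
\end{equation}
We call $\vv$ {\em nonresonant} if $\widehat\vv$ contains no term $l^\lambda(\log l)^p$ with phase zero and $\lambda\in\{0,1,2,\ldots\}$. Members of $\G$ are {\em formally independent} if their expansions are linearly independent over the field $\K=\C((1/l))$ of formal Laurent series.
\end{definition*}

Note that \eqref{gev} involves integer $l$ only; no analyticity in $l$ is assumed. A frame can be enlarged, and an exponent $\gamma$ can be raised by an integer, at the cost of changing $C$ and $\omega$. Thus finitely many sequences have a common frame.

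A power series in $1/l$ whose coefficients obey the first bound in \eqref{gev} is a {\em Gevrey series} of order $\sigma$. We use the following standard rules. They are usually stated for sectors (see \cite[Chapter 4]{Ba}), and the same estimates give them on the integers.
\begin{itemize}
\item Gevrey series form a ring, in which a series with nonzero constant term is invertible.
\item Every formal expansion with Gevrey coefficient series belongs to some member of $\G$. It suffices to truncate it at $J=\lfloor(l/2C)^{1/\sigma}\rfloor$.
\item $\G$ is closed under addition, multiplication by its scalar members, and the shift $l\mapsto l+1$, and the expansions transform formally. For the shift, note that $e^{\ii\Delta Q(l)}$ is a convergent power series in $l^{-1/q}$.
\item A sequence is in $\G$ with expansion zero if and only if it is $O(\exp(-cl^{1/\sigma}))$ for some $c>0$. We call such a sequence {\em flat}.
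\end{itemize}

From now on, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the given frames, expansions, and constants in \eqref{gev}, but never on $n$ or $\nu$. For an array $b=(b_{ji})$ of scalars, we put
$$\HH_b(l)=\sum_{j=1}^m\sum_{i=0}^{\nu-1}b_{ji}(n/l)^i\pphi_j(l),\qquad\|b\|_1=\sum_{j,i}|b_{ji}|,\qquad\varepsilon=\frac{\nu^\sigma}{n}.$$
Once the $\Lambda_r$ have been selected, \eqref{method} reads $\sss_{n,\nu}=F(\xx)$ with a linear map $F$. Its {\em stability constant} is $\Gamma_{n,\nu}=\sup\{\|F(\vv)\|:\|\vv\|_n\le1\}$. For $\X=\C$, this is the sum of the moduli of the weights.

\begin{theorem}\label{T1}
Let $\pphi_1,\ldots,\pphi_m$ be nonresonant members of $\G$, and let $\sss_{n,\nu}$ be defined by \eqref{method} with pivoted sampling. There is a constant $C$ such that the following hold for all $\nu\ge1$ and $n\ge C\nu^\sigma$, and for arbitrary $\xx$, $\sss$, and $b$:
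\begin{enumerate}
\item If the $\pphi_j$ are formally independent and $\tau=0$, then $k=m\nu$, and
$$\Gamma_{n,\nu}\le C^\nu,\qquad\|\sss_{n,\nu}-\sss\|\le C^\nu\|\xx-\sss-\HH_b\|_n.$$
\item If $\tau=\varepsilon^\nu$, then, whether or not the $\pphi_j$ are formally independent,
$$\Gamma_{n,\nu}\le C^\nu,\qquad\|\sss_{n,\nu}-\sss\|\le C^\nu\big(\|\xx-\sss-\HH_b\|_n+\varepsilon^\nu\|b\|_1\big).$$
\end{enumerate}
\end{theorem}

What matters here is that $C$ does not grow with $n/\nu^\sigma$. Truncating a Gevrey expansion leaves an error of order $(C\varepsilon)^\nu$, and this overcomes the factor $C^\nu$ as soon as $\varepsilon$ is a small constant.

The process can fail only if some $\HH_b$ is nearly a nonzero constant on the window. The next two lemmas exclude this. The first combines a coefficient bound of the classical M\"untz--Tur\'an type (compare \cite{BE}) with the near orthogonality of different phases.

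\begin{lemma}\label{L1}
For each frame there is a constant $C$ with the following property. Let $M\ge1$ and $n\ge(CM)^q$, and let
$$\UU(l)=\sum_{Q,\gamma,p}\ \sum_{j=0}^{M-1}\uu_{Q,\gamma,p,j}\,e^{\ii Q(l)}t^{\gamma-j}(\log t)^p,\quad t=l/n.$$
Then $\max\|\uu_{Q,\gamma,p,j}\|\le C^M\|\UU\|_n$.
\end{lemma}

\begin{proof}
We may assume that $\X=\C$, that $M\ge2$, and that the largest coefficient has modulus $1$. All constants below depend on the frame only. Write $U(l)=\sum_Qe^{\ii Q(l)}U_Q(t)$.

We first show that the phase $Q$ carrying the largest coefficient satisfies
\begin{equation}\label{muntz}
\int_{5/4}^{7/4}|U_Q(t)|^2\,dt\ge C^{-M}.
\end{equation}
We have $V(\xi)\equiv U_Q(e^\xi)=\sum_\lambda\pi_\lambda(\xi)e^{\lambda\xi}$, where $\lambda$ runs over the $K=|\mathcal E|M$ numbers $\gamma-j$, and the $\pi_\lambda$ are polynomials of degree at most $P$. One of them, say $\pi_\kappa$, has a coefficient of modulus $1$. Let $S$ be the shift $\xi\mapsto\xi+\eta$, where $\eta=c/M$. We take $c$ so small that $|\lambda|\eta\le1/4$ for all $\lambda$, and that $(P+1)K\eta$ is less than half the length of $I=[\log\frac54,\log\frac74]$. The operator
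$$D=\prod_{\lambda\ne\kappa}\big(e^{-\kappa\eta}S-e^{(\lambda-\kappa)\eta}\big)^{P+1}$$
annihilates all terms of $V$ but one, and
$$DV=e^{\kappa\xi}\widetilde\pi(\xi),\qquad\widetilde\pi=\prod_{\lambda\ne\kappa}\big(S-e^{(\lambda-\kappa)\eta}\big)^{P+1}\pi_\kappa.$$
On polynomials of degree at most $P$, normed by their largest coefficient, $S-1$ is nilpotent and has norm $O(\eta)$. Also, $|1-e^{(\lambda-\kappa)\eta}|\ge\eta|\lambda-\kappa|/2\ge c\eta$. Hence the inverse of $S-e^{(\lambda-\kappa)\eta}$ has norm at most $CM/|\lambda-\kappa|$. The $j$th smallest of the distances $|\lambda-\kappa|$, $\lambda\ne\kappa$, is at least $cj$, so that
$$\prod_{\lambda\ne\kappa}\frac{CM}{|\lambda-\kappa|}\le\frac{(CM)^{K-1}}{(K-1)!}\le C^M.$$
It follows that $\widetilde\pi$ has norm at least $C^{-M}$. Since $|\kappa|\le CM$, the $L^2$ norm of $DV$ on the left half of $I$ is at least $C^{-M}$. On the other hand, $D$ is a combination of shifts by less than half the length of $I$, with coefficients whose moduli sum to at most $C^M$. This proves \eqref{muntz}.

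Next, let $w(t)=(t-1)(2-t)$. For two phases $Q$ and $\widetilde Q$, put $g(t)=w(t)^MU_Q(t)\overline{U_{\widetilde Q}(\bar t)}$. This function is analytic on the rectangle $1\le\Re t\le2$, $|\Im t|\le1/4$, and $|g(t)|\le C^M|w(t)|^M$ there. By Poisson summation,
\begin{equation}\label{poisson}
\frac1n\sum_{l=n}^{2n}e^{\ii(Q-\widetilde Q)(l)}g(l/n)=\sum_{r\in\mathbb Z}\int_1^2e^{\ii\Phi_r(t)}g(t)\,dt,
\end{equation}
where $\Phi_r(t)=(Q-\widetilde Q)(nt)+2\pi rnt$. Set aside the case $Q=\widetilde Q$, $r=0$. The linear coefficient of $Q-\widetilde Q$ lies in $(-2\pi,2\pi)$. Therefore, in all other cases,
$$\Phi_r'(t)=\Omega_r\big(t^{\mu-1}+o(1)\big)\quad\text{as $n\to\infty$},\qquad|\Omega_r|\ge cn^{1/q}(1+|r|),$$
uniformly in $r$ and on the rectangle, with $\Omega_r$ real and $\mu\in\{1/q,\ldots,1\}$. As $\Re t^{\mu-1}\ge c$ on the rectangle, along the path $t=x+\ii\,\mathrm{sgn}(\Omega_r)w(x)$, $1\le x\le2$, we have $\Im\Phi_r(t)\ge c|\Omega_r|w(x)$ for large $n$. We also have $|w(t)|\le4w(x)$ there. Moving the $r$th integral to this path, we bound it by
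$$C^M\max_{y\ge0}y^Me^{-c|\Omega_r|y}\le(CM/|\Omega_r|)^M.$$
These bounds are summable over $r$, since $M\ge2$. Summing \eqref{poisson} over $Q$ and $\widetilde Q$, we obtain
$$\frac1n\sum_{l=n}^{2n}w(l/n)^M|U(l)|^2\ge\sum_Q\int_1^2w^M|U_Q|^2\,dt-\big(CMn^{-1/q}\big)^M.$$
By \eqref{muntz}, the sum on the right is at least $C_1^{-M}$ for some constant $C_1$. The last term is at most $\frac12C_1^{-M}$ when $n^{1/q}/M$ is large enough. The left side is at most $\|U\|_n^2$, and the result follows.
\end{proof}

\begin{lemma}\label{L2}
Let $\pphi_1,\ldots,\pphi_m\in\G$ be nonresonant. For $n\ge C\nu^\sigma$ and all $b$,
\begin{equation}\label{key1}
\|\HH_b(n)\|\le C^\nu\big([\HH_b]_n+\varepsilon^\nu\|b\|_1\big).
\end{equation}
If the $\pphi_j$ are formally independent, then, with some constant $A$, we also have
\begin{equation}\label{key2}
\|b\|_1\le C^\nu n^A[\HH_b]_n,\qquad\|\HH_b(n)\|\le C^\nu[\HH_b]_n.
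\end{equation}
\end{lemma}

\begin{proof}
Take a common frame in which $0\in\mathcal Q$ and $\mathcal E$ contains an integer $\gamma_0\ge0$. Let $A\ge0$ be an integer, to be specified in terms of the expansions alone. Fix an integer $J_0\ge\omega+A+\gamma_0$, and let $J=\nu+J_0$. Let $\UU_b$ be obtained from $\HH_b$ by replacing each $\pphi_j$ by its expansion truncated as in \eqref{gev}. Since $n/l\le1$ on the window and $J!\le C^\nu\nu^\nu$,
$$\|\HH_b-\UU_b\|_n\le C^\nu\varepsilon^\nu n^{-A}\|b\|_1.$$
Put $\zz=\HH_b(n)$. After the substitution $l=nt$ in the powers and logarithms, $\UU_b-\zz$ has the form in Lemma \ref{L1}, with $M=J+\nu$. That lemma applies because $\sigma\ge q$. Since $\|\HH_b-\zz\|_n=[\HH_b]_n$, all coefficients of $\UU_b-\zz$ are bounded by
\begin{equation}\label{B}
B=C^\nu\big([\HH_b]_n+\varepsilon^\nu n^{-A}\|b\|_1\big).
\end{equation}
The terms of $\UU_b$ with phase zero have exponents $\lambda-i$, where $i\ge0$ is an integer and $\lambda\notin\{0,1,\ldots\}$. None of these exponents is zero. Hence the constant coefficient of $\UU_b-\zz$ is exactly $-\zz$. This gives $\|\zz\|\le B$, and hence \eqref{key1}. It also shows that all coefficients of $\UU_b$ are bounded by $B$.

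Assume now formal independence. Let us write $\UU_b=\sum_ee(l)\sum_r\uu_{e,r}t^{-r}$. Because $t^\gamma(\log t)^p=n^{-\gamma}l^\gamma(\log l-\log n)^p$, we have $\|\uu_{e,r}\|\le Cn^{A_1}B$, with an integer $A_1\ge0$ that depends on the frame only.

Let $W(h)$, $h=1/l$, be the matrix of Gevrey series whose $j$th column lists the coefficient series of $\widehat\pphi_j$, with one row for each mode and each component. Let $u(\xi)$ be the column of the polynomials $\sum_r\uu_{e,r}\xi^r$, arranged in the same way, and let $b(\xi)$ be the column of the polynomials $\sum_ib_{ji}\xi^i$. By the construction of $\UU_b$,
$$u(\xi)\equiv W(\xi/n)b(\xi)\pmod{\xi^J}.$$
Some $m\times m$ minor of $W$ is nonzero, and so it equals $h^{A_2}$ times an invertible Gevrey series. By Cramer's rule, there is a matrix $Z(h)=\sum_rZ_rh^r$ of Gevrey series with $ZW=h^{A_2}I$. We now specify $A=A_1+A_2$. Then $J\ge\nu+A_2$, and
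$$(\xi/n)^{A_2}b(\xi)\equiv Z(\xi/n)u(\xi)\pmod{\xi^J}.$$
For $r<J$ and $n\ge C\nu^\sigma$, we have $\|Z_r\|n^{-r}\le C2^{-r}$. Comparing coefficients, we obtain $\|b\|_1\le C\nu n^AB$, and hence
$$\|b\|_1\le C^\nu n^A[\HH_b]_n+(C\varepsilon)^\nu\|b\|_1.$$
When $C\varepsilon\le1/2$, the last term can be absorbed on the left. This gives the first inequality in \eqref{key2}. Substituting it in \eqref{B} gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
The multipliers in step 3 of the elimination have modulus at most $1$. Therefore, at every stage, each $\hh_i$ equals some $\HH_b$ with $b\ne0$ and $\|b\|_1\le2^{m\nu}$. For $r\le k$, put $\ee_r=\hh_r/[\hh_r]_n$. Solving \eqref{method} in this basis, we have, for any sequence $\vv$,
$$F(\vv)=\vv(n)-\sum_{r=1}^kc_r\ee_r(n),\qquad c_r=\Lambda_r(\vv)-\sum_{i<r}c_i\Lambda_r(\ee_i).$$
Since $|\Lambda_r(\ee_i)|\le[\ee_i]_n=1$, induction gives $|c_r|\le2^{r-1}[\vv]_n\le2^r\|\vv\|_n$. Thus
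\begin{equation}\label{leb}
\Gamma_{n,\nu}\le1+2^{m\nu+1}\max_{r\le k}\|\ee_r(n)\|.
\end{equation}
(This is the usual estimate for greedy interpolation; see \cite{BMNP,MM}.) Moreover, $F$ reproduces constant sequences, so that
\begin{equation}\label{split}
\sss_{n,\nu}-\sss=F(\xx-\sss-\HH_b)+F(\HH_b),
\end{equation}
and $F(\gg_i)=\boldsymbol0$ for $i\le k$.

\medskip\noindent{\em Proof of part 1:} By the first inequality in \eqref{key2}, no $[\hh_r]_n$ vanishes. Hence $k=m\nu$ and $F(\HH_b)=\boldsymbol0$. By the second, $\|\ee_r(n)\|\le C^\nu$. Now apply \eqref{leb} and \eqref{split}.

\medskip\noindent{\em Proof of part 2:} For $r\le k$, we have $[\hh_r]_n>\varepsilon^\nu$, and \eqref{key1} gives $\|\ee_r(n)\|\le C^\nu(1+2^{m\nu})$. For $i>k$, the final $\hh_i$ differs from $\gg_i$ by a combination of $\gg_1,\ldots,\gg_k$ and is annihilated by all the $\Lambda_r$. Hence $F(\gg_i)=\hh_i(n)$. Since $[\hh_i]_n\le\varepsilon^\nu$, \eqref{key1} gives $\|F(\gg_i)\|\le C^\nu(1+2^{m\nu})\varepsilon^\nu$. Again apply \eqref{leb} and \eqref{split}.
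\end{proof}

\section{Application to the $d^{(m)}$ transformation}\label{s3}

Let $\xx_l=\sss+\vv(l)$, with $\vv\in\G$ nonresonant. The expansions $\widehat\vv,\Delta\widehat\vv,\Delta^2\widehat\vv,\ldots$ lie in a finite dimensional space over $\K$, because $\Delta$ changes exponents only by multiples of $1/q$. We call the dimension $m_0$ of their span the {\em formal order} of $\{\xx_l\}$, and also of the series with these partial sums. If $m_0=0$, then $\vv$ is flat and no acceleration is needed. In this section,
$$\pphi_j(l)=l^j\Delta^j\xx_l,\quad j=1,2,\ldots,$$
so that \eqref{method} is the $d^{(m)}$ transformation or its vector version.

Part 1 of the next theorem is a Gevrey version of the expansion theorem of Levin and Sidi \cite{LS}, with their side conditions replaced by nonresonance.

\begin{theorem}\label{T2}
Let $\xx_l=\sss+\vv(l)$ have formal order $m_0$, where $\vv\in\G$ is nonresonant. Let pivoted sampling be used, with either
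\begin{center}
{\rm(i)} $m=m_0\ge1$ and $\tau=0$,\quad or\quad{\rm(ii)} $m\ge\max(m_0,1)$ and $\tau=(\nu^\sigma/n)^\nu$.
\end{center}
Let $\delta$ be such that $\pphi_j(l)=O(l^\delta)$ for $j\le m_0$, with $\delta\ge0$ in case {\rm(ii)}. Then:
\begin{enumerate}
\item All the $\pphi_j$ are nonresonant members of $\G$, the first $m_0$ of them are formally independent, and $\widehat\vv=\sum_{j=1}^{m_0}\widehat\beta_j\widehat\pphi_j$ with Gevrey series $\widehat\beta_j=\sum_{i\ge0}\beta_{ji}l^{-i}$.
\item For all $\nu\ge1$ and $n\ge C\nu^\sigma$, we have $\Gamma_{n,\nu}\le C^\nu$ and
\begin{equation}\label{rate}
\|\sss_{n,\nu}-\sss\|\le n^\delta\Big(\frac{C\nu^\sigma}{n}\Big)^\nu.
\end{equation}
In case {\rm(i)}, $k=m\nu$. Thus, for $\X=\C$, $s_{n,\nu}$ is given by the full system \eqref{grep}.
\item If $c_0>0$ is sufficiently small and $\nu=\lfloor c_0n^{1/\sigma}\rfloor$, then $\sss_{n,\nu}$, which is computed from the $\xx_l$ with $l\le N=2n+m$, satisfies
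\begin{equation}\label{exp}
\sss_{n,\nu}-\sss=O\big(\exp(-cN^{1/\sigma})\big)\quad\text{as $n\to\infty$}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Proof of part 1:} Let $\mathcal D$ be the ring of the operators $T=\sum_jc_jl^j\Delta^j$ of finite order with $c_j\in\C[[1/l]]$. It is generated by $\C[[1/l]]$ and $\vartheta=l\Delta$. An element of $\mathcal D$ maps $l^\lambda(\log l)^p$ to a series with exponents $\lambda,\lambda-1,\ldots,$ and so it preserves nonresonance. This proves the first assertion.

Denote the constant term of $c_j$ by $c_{j0}$. Then
$$Tl^\lambda=l^\lambda\big(I_T(\lambda)+O(1/l)\big),\qquad I_T(\lambda)=\sum_jc_{j0}\,\lambda(\lambda-1)\cdots(\lambda-j+1),$$
and $I_{TT'}=I_TI_{T'}$.

The expansions $\Delta^j\widehat\vv$, $0\le j<m_0$, form a basis of the span of all $\Delta^j\widehat\vv$. By Cramer's rule, there is an operator $L=\sum_{j=0}^{m_0}c_jl^j\Delta^j$ with $L\widehat\vv=0$, where the $c_j$ are Gevrey series and not all $c_{j0}$ vanish. We claim that $c_{00}=I_L(0)\ne0$. Granting this, we take $\widehat\beta_j=-c_j/c_0$. Then $\widehat\pphi_1,\ldots,\widehat\pphi_{m_0}$ span a space of dimension $m_0$, and so they are independent.

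To prove the claim, it suffices to find $T\in\mathcal D$, of any order, such that
\begin{equation}\label{ann}
T\widehat\vv=0,\qquad I_T(0)\ne0.
\end{equation}
Indeed, $L$ has minimal order, so division with remainder gives $T=l^aT'L$ with an integer $a$ and with $T'\in\mathcal D$, $I_{T'}\ne0$. As $I_T\ne0$, we must have $a=0$, and hence $I_L$ divides $I_T$.

Split each component of $\widehat\vv$ into pieces according to the phase $Q$ and the class of the exponent, taken modulo $1$ if $Q=0$ and modulo $1/q$ otherwise. Operators in $\mathcal D$ preserve these types. We can thus annihilate the pieces one after another and multiply the operators. It is therefore enough to achieve \eqref{ann} for a single nonzero, nonresonant scalar piece $w$.

Let $Q=0$, and let $f=\mathrm{const}\cdot l^\lambda(1+O(1/l))$ be the coefficient of the highest power of $\log l$ in $w$. By nonresonance, $\lambda\ne0$. The operator $T=\vartheta-(\vartheta f)/f$ is in $\mathcal D$, has $I_T(0)=-\lambda$, and removes this power of $\log l$. Finitely many such steps annihilate $w$.

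Let $Q\ne0$. Then $l(e^{\ii\Delta Q(l)}-1)=\kappa l^\mu(1+O(l^{-1/q}))$, with $\kappa\ne0$ and $\mu\in\{1/q,\ldots,1\}$. On pieces of this type, $\vartheta$ acts as multiplication by $\kappa l^\mu$, up to terms of lower degree in $l$. Consequently,
$$T_0=1-\kappa^{-q}l^{-\mu q}\vartheta^q$$
lowers the degree by at least $1/q$. Since $\mu q$ is a positive integer, $T_0\in\mathcal D$ and $I_{T_0}=1$. Let $w,\vartheta w,\ldots,\vartheta^{r-1}w$ be a basis of the $\K$-span of all $\vartheta^jw$, and write $T_0^Kw=\sum_{j<r}f_{Kj}\vartheta^jw$ with $f_{Kj}\in\K$. By Cramer's rule, the degrees of the $f_{Kj}$ tend to $-\infty$ as $K\to\infty$. For large $K$, the operator $T=T_0^K-\sum_jf_{Kj}\vartheta^j$ is thus in $\mathcal D$, has $I_T=1$, and annihilates $w$.

\medskip\noindent{\em Proof of part 2:} Choose scalar sequences $\beta_j\in\G$ with expansions $\widehat\beta_j$. By part 1, $\vv-\sum_j\beta_j\pphi_j$ is flat. Applying \eqref{gev} with $J$ equal to $\nu$ plus a constant, we find
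$$\Big|\beta_j(l)-\sum_{i<\nu}\beta_{ji}l^{-i}\Big|\le C^\nu\nu!^\sigma l^{-\nu},\qquad\Big\|\vv(l)-\sum_j\beta_j(l)\pphi_j(l)\Big\|\le C^\nu\nu!^\sigma l^{\delta-\nu}.$$
Let $b_{ji}=\beta_{ji}n^{-i}$ for $j\le m_0$, and $b_{ji}=0$ otherwise. Then $\|\xx-\sss-\HH_b\|_n\le n^\delta(C\varepsilon)^\nu$. In addition, $\|b\|_1\le C$ when $n\ge C\nu^\sigma$. The assertions now follow from Theorem \ref{T1}.

\medskip\noindent{\em Proof of part 3:} Take $c_0$ with $Cc_0^\sigma\le1/2$ in \eqref{rate}.
\end{proof}

We next show that the hypothesis on $\vv$ holds automatically for two large families of series. A sequence is {\em holonomic} if each of its components satisfies, for large $l$, a nontrivial homogeneous linear recurrence with polynomial coefficients. We say that $\sum\aaa_l$ is of {\em algebraic-logarithmic type} if $\sum\aaa_lz^l$ has the following two properties. It continues analytically to a disk $|z|<r$, $r>1$, cut radially outward from finitely many points $z_j$ of the unit circle. Near each $z_j$, it is a finite sum of terms $(1-z/z_j)^\alpha\log^p(1-z/z_j)$, $\alpha\in\C$, $p\in\{0,1,\ldots\}$, multiplied by functions analytic at $z_j$. The point $z_j=1$ is allowed.

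\begin{theorem}\label{T3}
Let $\sum\aaa_l$ converge to $\sss$, and let $\xx_l=\sum_{i<l}\aaa_i$.
\begin{enumerate}
\item If $\{\xx_l\}\in\G$, then $\{\xx_l-\sss\}$ is nonresonant, so that Theorem \ref{T2} applies.
\item If $\{\aaa_l\}$ is holonomic, then Theorem \ref{T2} applies with some $q$ and $\sigma$. If all components of $\aaa_l$ satisfy one such recurrence, of order $r$, then $m_0\le r$.
\item If $\sum\aaa_l$ is of algebraic-logarithmic type, then Theorem \ref{T2} applies with $q=\sigma=1$, and the error in \eqref{exp} is $O(e^{-cN})$.
\end{enumerate}
\end{theorem}

The proof of part 2 uses the following theorem on formal solutions; see Birkhoff \cite{Bi}, Turrittin \cite{T}, and Praagman \cite{P}. {\em A recurrence $\sum_{j=0}^rp_j(l)x_{l+j}=0$ with polynomial coefficients and $p_0p_r\ne0$ has, for some $q$, formal solutions $E_i(l)\widehat f_i(l)$, $1\le i\le r$, whose formal Casorati determinant is nonzero. Here
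$$E_i(l)=\Gamma(l)^{\mu_i}e^{P_i(l)},\qquad\widehat f_i\in l^{\gamma_i}\C[[l^{-1/q}]][\log l],$$
$q\mu_i$ is an integer, and $P_i$ is a complex linear combination of $l^{1/q},l^{2/q},\ldots,l$.} Gevrey estimates for difference equations are classical (see \cite{I,GL}), as is the contour argument in part 3 (see \cite{FO}). We include proofs in order to have the precise form \eqref{gev}.

\begin{proof}
{\em Proof of part 1:} Let $\vv\in\G$ tend to zero. Truncate its expansion at any fixed $J>\omega$, and apply Lemma \ref{L1} with $M=J$. All coefficients, in the variable $t$, tend to zero as $n\to\infty$. For given $Q$, $\gamma$, and $j<J$, let $p$ be the largest power of the logarithm for which $\vv_{e,j}\ne\boldsymbol0$, if there is one. The coefficient of $e^{\ii Q(l)}t^{\gamma-j}(\log t)^p$ is $n^{\gamma-j}\vv_{e,j}$. Hence every exponent in $\widehat\vv$ has negative real part, and $\vv$ is nonresonant. Applied to $l^K\vv(l)$ for all $K$, this argument also shows that the zero sequence has only the zero expansion. Thus expansions are unique.

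\medskip\noindent{\em Proof of part 2:} We show that $\{\xx_l\}\in\G$. It suffices to treat one component $x_l$, which is bounded and holonomic. Take a recurrence for $x_l$ and its formal solutions as above; until the last paragraph of this part, $r$ denotes the order of this recurrence.

We first show that the series in $\widehat f_i$ are Gevrey series of some order. Put $t=l^{-1/q}$. Substitute $E_i\widehat f_i$ in the recurrence, divide by $E_il^{\gamma_i}$, and compare powers of $\log l$. Each coefficient series $f=\sum_af_at^a$ then satisfies an equation
$$\widetilde Lf=g,\qquad\widetilde L=\sum_{j=0}^rd_j(t)\,l^j\Delta^j.$$
After multiplication by a power of $t$, the $d_j$ are analytic at $0$ and do not all vanish there. The series $g=\sum_ag_at^a$ is a combination of shifts of the coefficient series of the higher powers of $\log l$, with convergent Laurent series as multipliers. By descending induction on the power of $\log l$, we may assume that $|g_a|\le C(Ca)^{sa}$ for some $s\ge qr+1$.

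Now $\widetilde Lt^a=t^a\psi_a(t)$, where $\psi_a$ is analytic in a fixed disk and $\psi_a(0)$ is a nonzero polynomial in $a$. For $a\ge1$, the factors $(1+jt^q)^{-a/q}$, $0\le j\le r$, are uniformly bounded on the circle $|t|=c/a$, so that $|\psi_a(t)|\le Ca^{qr}$ there. By Cauchy's estimate, the $u$th Taylor coefficient of $\psi_a$ has modulus at most $(Ca)^{su}$ for $u\ge1$. Thus, for large $a$,
$$|f_a|\le C|g_a|+\sum_{u=1}^a(Ca)^{su}|f_{a-u}|.$$
Induction gives $|f_a|\le C'(C'a)^{sa}$ with a sufficiently large $C'$. Consequently, for some $\sigma\ge q$, there are sequences $f_i\in\G$ with expansions $\widehat f_i$.

Write the recurrence as $X(l+1)=A(l)X(l)$, where $X(l)=(x_l,\ldots,x_{l+r-1})^T$. Let $T(l)$ be the matrix with entries $E_i(l+j)f_i(l+j)/E_i(l)$, with row index $0\le j<r$ and column index $i$. The expansion of $\det T$ is a nonzero element of $l^{\gamma_1+\cdots+\gamma_r}\C((t))[\log l]$. Hence $T$ and $T^{-1}$ are bounded by powers of $l$ for large $l$. Since the $E_i\widehat f_i$ are formal solutions,
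$$A(l)T(l)-T(l+1)\,\mathrm{diag}\big(E_i(l+1)/E_i(l)\big)$$
is flat. The vector $Y=T^{-1}X$ is bounded by a power of $l$, because $x_l$ is bounded. Therefore,
\begin{equation}\label{scalar}
\frac{Y_i(l+1)}{E_i(l+1)}-\frac{Y_i(l)}{E_i(l)}=\frac{\eta_i(l)}{E_i(l+1)},\qquad\eta_i\ \text{flat}.
\end{equation}
Either $|E_i|\equiv1$, or the derivative of $\log|E_i(l)|$ eventually has one sign and modulus at least $cl^{1/q-1}$. There are thus three cases:
\begin{itemize}
\item If $|E_i|\equiv1$, then $E_i=e^{\ii Q_i}$ on the integers for some phase $Q_i$. Summing \eqref{scalar} from $l$ to $\infty$ shows that $Y_i-\kappa_iE_i$ is flat for some constant $\kappa_i$.
\item If $|E_i|$ eventually increases, then $Y_i/E_i\to0$. Hence $Y_i(l)=-\sum_{j\ge l}\eta_i(j)E_i(l)/E_i(j+1)$, which is flat.
\item If $|E_i|$ eventually decreases, we sum from $l'=\lfloor l/2\rfloor$ to $l-1$. This gives $|Y_i(l)|\le|Y_i(l')|\exp(-cl^{1/q})+\sum_{j\ge l'}|\eta_i(j)|$, so that $Y_i$ is flat.
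\end{itemize}
It follows that $x_l=\sum_if_i(l)Y_i(l)$ differs from $\sum_{|E_i|\equiv1}\kappa_ie^{\ii Q_i(l)}f_i(l)$ by a flat sequence. Hence $\{x_l\}\in\G$.

Finally, by uniqueness of expansions, a recurrence of order $r$ for $\aaa_l$ is satisfied by $\Delta\widehat\vv$. The span of the $\widehat\pphi_j$ then has dimension at most $r$. By part 1 of Theorem \ref{T2}, this dimension is $m_0$.

\medskip\noindent{\em Proof of part 3:} The generating function of $\{\xx_l\}$ is $z(1-z)^{-1}\sum\aaa_lz^l$, which has the same two properties. In Cauchy's formula for $\xx_l$, deform the contour to the circle $|z|=e^\eta$, with $\eta>0$ small, together with loops around the cuts. The circle contributes $O(e^{-\eta l})$, which is flat. With $z=z_je^u$, each loop contributes, in each component, finitely many terms
$$z_j^{-l}\int e^{-lu}(-u)^\alpha\log^p(-u)\,\psi(u)\,du.$$
Here the path surrounds $[0,\eta]$, beginning and ending at $\eta$, and $\psi(u)=\sum\psi_iu^i$ is analytic for $|u|\le2\eta$.

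Let $J>1-\Re\alpha$. Replace $\psi$ by its Taylor polynomial of degree $J-1$, and then extend the path to $+\infty$. The error of each of these two steps is at most
$$C^{J+1}\int_0^\infty e^{-lu}u^{J+\Re\alpha}(1+|\log u|)^p\,du\le C^{J+1}J!\,l^{\omega-J},$$
for a suitable $\omega$. By Hankel's formula, the $i$th of the resulting integrals equals $\pm2\pi\ii\,\psi_i\,\partial_\alpha^p\big[l^{-\alpha-i-1}/\Gamma(-\alpha-i)\big]$. This is $l^{-\alpha-i-1}$ times a polynomial in $\log l$ of degree at most $p$, with coefficients bounded by $C^{i+1}i!$. Thus \eqref{gev} holds with $q=\sigma=1$ for all large $J$, and therefore for all $J$.
\end{proof}

\section{A divergence result for consecutive sampling}\label{s4}

The simplest choice of indices in \eqref{grep} is $1,2,\ldots,m\nu+1$. It is known from computations that this choice loses its effectiveness near the singularities of a Fourier series; see \cite{SF} and \cite{S03}. We show that it can diverge in exact arithmetic. We use the original exponents of Levin and Sidi, which are $\rho_1=\rho_2=0$ for the series below.

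\begin{theorem}\label{T4}
Let $0<\theta\le1/8$, $a_l=\cos(l\theta)/l$, $x_l=\sum_{i=1}^{l-1}a_i$, and $s=\lim_{l\to\infty}x_l$. For all large $\nu$, the system
$$x_R=d_\nu+\sum_{i=0}^{\nu-1}\frac{\widetilde\beta_{1i}\,a_R+\widetilde\beta_{2i}\,\Delta a_R}{R^i},\quad R=1,\ldots,2\nu+1,$$
has the following properties:
\begin{enumerate}
\item It has a unique solution.
\item $|d_\nu-s|\ge(6\theta)^{-\nu}\ge(4/3)^\nu$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Proof of part 1:} Let $r=\nu-1$ and $B(z)=z^2-2z\cos\theta+1$, and define
$$\mathcal I(g)=\frac12\int_0^{e^{\ii\theta}}g(z)\,dz+\frac12\int_0^{e^{-\ii\theta}}g(z)\,dz,$$
so that $a_R=\mathcal I(z^{R-1})$. We determine all weights $c_R=R^rw_R$, $1\le R\le2\nu+1$, that annihilate $R^{-i}a_R$ and $R^{-i}a_{R+1}$ for $0\le i\le r$. Put $W(z)=\sum_Rw_Rz^{R-1}$. The conditions say that the $w_R$ annihilate $a_R$ and $a_{R+1}$, as well as $R^j\cos R\theta$ and $R^j\cos(R+1)\theta$ for $0\le j<r$. Equivalently,
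\begin{equation}\label{orth}
W=B^rT,\quad\deg T\le2,\qquad\mathcal I(B^rT)=\mathcal I(zB^rT)=0.
\end{equation}
Integrate along $[0,\cos\theta]$, where $B$ decreases, and then vertically, where $0\le B\le\sin^2\theta$. Laplace's method gives
$$\mu_j\equiv\mathcal I(z^jB^r)\sim\frac{j!}{(2r\cos\theta)^{j+1}}\quad\text{as $r\to\infty$}.$$
In particular, $\mu_0\mu_2-\mu_1^2\sim(2r\cos\theta)^{-4}$. Hence, for large $r$, \eqref{orth} determines $T$ up to a factor, and we can take
$$T(z)=z^2+t_1z+t_0,\qquad t_0,t_1\ \text{real},\quad t_1=O(r^{-1}),\quad t_0=O(r^{-2}).$$
Since the weights are unique up to a factor, the system is nonsingular if and only if $D=\sum_Rc_R\ne0$. Now $D=G^{(r)}(0)$, where
$$G(u)=\sum_Rw_Re^{Ru}=e^uB(e^u)^rT(e^u).$$
The Taylor coefficients of $B(e^u)=2e^u(\cosh u-\cos\theta)$ are positive, and so are those of $T(e^u)$ for large $r$. Thus $D>0$.

\medskip\noindent{\em Proof of part 2:} On the circle $|u|=\theta$, we have
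$$|B(e^u)|\le2e^\theta(\cosh\theta-\cos\theta)\le2.3\,\theta^2.$$
By Cauchy's estimate,
\begin{equation}\label{den}
0<D\le C\,r!\,(2.3\,\theta)^r.
\end{equation}
Next, $s-x_R=\mathcal I\big(z^{R-1}/(1-z)\big)$. With $z=e^u$ and $\chi(u)=1/(1-e^u)$, we obtain
\begin{equation}\label{num}
\begin{split}
(s-d_\nu)D=\sum_Rc_R(s-x_R)&=\Re\int_{-\infty}^{\ii\theta}G^{(r)}(u)\chi(u)\,du\\
&=(-1)^r\,\Re\int_{-\infty}^{\ii\theta}G(u)\chi^{(r)}(u)\,du.
\end{split}
\end{equation}
The path follows the real axis to $-\theta$, and then the quarter circle $|u|=\theta$. The integrations by parts produce no boundary terms, because $G$ has a zero of order at least $r$ at $\ii\theta$ and decays exponentially, with its derivatives, at $-\infty$. For $r\ge1$,
$$\chi^{(r)}(u)=r!\sum_{j\in\mathbb Z}(2\pi\ii j-u)^{-r-1},$$
while $\chi^{(r)}(u)=\sum_{j\ge1}j^re^{ju}>0$ for $u<0$. We divide the last integral in \eqref{num} into three parts.

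The quarter circle contributes $O(r!\,(2.3\,\theta)^r)$, which is $O(r!\,3^{-r})$. The ray $u\le-3$ contributes $O(r!\,3^{-r})$, since $0<B\le1$ on $[0,1]$ and so $|G(u)|\le Ce^u$.

On $[-3,-\theta]$, we have $T(e^u)\ge c$ for large $r$, and the integrand is positive. On the subinterval $[-1,-1+1/r]$, we have $\chi^{(r)}(u)\ge r!/2$ and $B(e^u)^r\ge(1-e^u)^{2r}\ge c(1-e^{-1})^{2r}$. Since $(1-e^{-1})^2>0.399$, this part is at least $r!\,(0.399)^r$ for large $r$, and it dominates the other two.

Dividing by \eqref{den}, we obtain $|d_\nu-s|\ge c\,\big(0.399/(2.3\,\theta)\big)^r$. As $0.399/2.3>1/6$, the result follows.
\end{proof}

\section{Remarks on the convergence theory}\label{s5}

\begin{enumerate}
\item The series in Theorem \ref{T4} is of algebraic-logarithmic type. Its remainder has the expansion $\widehat v=l^{-1}(e^{\ii\theta l}f_++e^{-\ii\theta l}f_-)$, where $f_\pm$ are Gevrey series with nonzero constant terms, and so $m_0=2$. The matrix with entries $(e^{\pm\ii\theta}-1)^j$, $j=1,2$, is nonsingular. Hence $\widehat v=\widehat\beta_1\Delta\widehat v+\widehat\beta_2\Delta^2\widehat v$ with Gevrey series $\widehat\beta_j$, and the proof of Theorem \ref{T2} applies also with $\rho_1=\rho_2=0$. Thus the transformation that diverges geometrically in Theorem \ref{T4} converges geometrically on the same series with pivoted sampling and $\nu=\lfloor c_0n\rfloor$.

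\item The phases, exponents, and powers of the logarithm are used only in the proofs. The method does not need them, and they may occur in any combination. For example, Theorem \ref{T3} covers
$$a_l=\frac{1+\frac12+\cdots+\frac1l}{l^2}+\frac{P_l(1/3)}{l}+\frac{L_l(1)}{l^2},$$
where $P_l$ and $L_l$ are the Legendre and Laguerre polynomials. Here a logarithmically convergent part is mixed with two linear phases and with the phases $\pm2\sqrt l$. Theorem \ref{T2} also covers divergent sequences of polynomial growth, as long as $\vv\in\G$ is nonresonant.

\item In the worst case, no method can improve the exponent $1/\sigma$ in \eqref{exp}. Given $\xx$, add a vector $\zz$ of norm $\exp(-\sigma N^{1/\sigma})$ to all $\xx_l$ with $l>N$. This changes $\sss$ by $\zz$, and it changes $\vv(l)$ only for $l\le N$. Since $J!^\sigma l^{-J}\ge\exp(-\sigma l^{1/\sigma})$, the new $\vv$ satisfies \eqref{gev} with the same expansion and with $2C$ in place of $C$. Any method that uses only $\xx_1,\ldots,\xx_N$ errs by at least $\|\zz\|/2$ on one of the two sequences. On the other hand, \eqref{exp} holds uniformly over all sequences with a given expansion and given constants in \eqref{gev}. We do not claim that the value of $\sigma$ obtained in part 2 of Theorem \ref{T3} is the best one.

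\item In case (i) of Theorem \ref{T2}, neither $c_0$ nor $\sigma$ has to be known. Let $\nu_0=\lceil\log^2n\rceil$, and take the largest $\nu\le n$ such that $\|\sss_{n,j}-\sss_{n,j-1}\|\le2^{-j}$ for all $\nu_0<j\le\nu$. By \eqref{rate}, for small $c_0$ and large $n$, we have $\|\sss_{n,j}-\sss\|\le2^{-j-2}$ whenever $\nu_0\le j\le\nu_*=\lfloor c_0n^{1/\sigma}\rfloor$. Hence $\nu\ge\nu_*$ and $\|\sss_{n,\nu}-\sss\|\le2^{1-\nu_*}$, which is again \eqref{exp}.

\item If only an upper bound for $m_0$ is available, such as the order of a recurrence, case (ii) applies. Its tolerance requires an admissible value of $\sigma$. The error bound in part 2 of Theorem \ref{T1} has the form familiar from regularized approximation in redundant systems; see Adcock and Huybrechs \cite{AH}.

\item For fixed $\nu$, Theorem \ref{T2} gives bounded stability constants and the error $O(n^{\delta-\nu})$, for logarithmic, oscillatory, and mixed sequences alike. For growing $\nu$, the window moves and the indices are selected anew for each $(n,\nu)$. Our convergent sequences are therefore not diagonals of a table built on one prescribed sequence of indices. Theorem \ref{T4} shows that such a diagonal need not converge, even for a holonomic series of formal order two.
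\end{enumerate}

\end{document}
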